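# Pipelined Degree Splitting: Perfect Matchings of Low-Degree Regular Bipartite Graphs in Nearly Logarithmic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we show that the degree splits used to round a fractional flow need not be performed one after another. We obtain a deterministic algorithm that finds a perfect matching and a $d$-edge-coloring of a $d$-regular bipartite multigraph in $O(\log N(\log\log N+\log d))$ space, where $N$ is the length of its edge list. To our knowledge, the best previous bound was $O(\log^2N)$, even for $d=3$.

More generally, for $2\le q\le N$, we round any rational flow with integral supplies to an integral flow of no smaller weight in $O(\log N(\log\log N+\log q))$ space. Each coordinate changes by less than $1+1/q$. If all fractional coordinates are at least $1/q$ away from the integers, each is rounded to its floor or ceiling. These bounds are $o(\log^2N)$ when $d$ and $q$ are $N^{o(1)}$.

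## 1 Introduction

In this paper we ask whether splitting the degrees of a bipartite graph into three parts is much harder than splitting them into two. The question comes from the finish-up stage of the interior-point matching algorithm of Goldberg, Plotkin, Shmoys, and Tardos [12]. Their procedure *Round* gives a fractional matching a denominator that is a large power of two. It then removes one bit at a time with the procedure *Degree-Split*, which is based on Gabow's Euler partitions [10]. Cohen [6] rounds flows in the same way.

One split can be done in logarithmic space. Two splits therefore find a perfect matching of a 4-regular bipartite graph in logarithmic space. A cubic bipartite graph has an equally obvious fractional matching, with $1/3$ on every edge. But $1/3$ has no finite binary expansion, so rounding it takes $\Theta(\log N)$ splits and $O(\log^2N)$ space, where $N$ is the length of the input.

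Other algorithms for regular bipartite graphs also use logarithmically many global phases when the degree is not a power of two. These include the algorithms of Lev, Pippenger, and Valiant [17], Cole and Hopcroft [7], and Alon [1], and the algorithm of Sharan and Wigderson [20] for cubic graphs. The recent edge-coloring algorithm of Chae et al. [2] calls a general matching routine whenever its bipartite recursion meets an odd degree. Chatterjee, Ghosh, Gurjar, Raj, and Thierauf [4] have placed bipartite matching in NC by linear algebra (see also [16]), but the general problem is as hard as directed reachability [3]. We know of no earlier $o(\log^2N)$ space bound for any fixed degree that is not a power of two.

We show that $O(\log\log N)$ logarithmic-space passes suffice for a three-way split. For degree $d$, we find a perfect matching and an optimal edge-coloring in $O(\log\log N+\log d)$ passes. For polylogarithmic degree this gives $O(\log N\log\log N)$ space.

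The results extend to flows with arbitrary weights and precision. The number of passes depends on the distance of the fractional coordinates from the integers, rather than on their denominators. If this distance is polynomially small, as it may be for the points computed in [12], we do not improve the bound for rounding to floors and ceilings. Even then we obtain an integral flow with error less than $1+\epsilon$ in $O(\log N\log\log N)$ space, for every fixed $\epsilon>0$.

The method works as follows. A split pushes flow around the cycles formed by the odd arcs, and its only expensive step is to orient a long cycle consistently. Distributed algorithms avoid this step by cutting the cycles into short segments and accepting a loss at the cuts [9, 13, 14]. We cut the cycles too, but we record each segment as a new arc, so that nothing is lost. The new arcs form a much smaller instance of the same problem. Its $i$th bit is available as soon as the $i$th bit of the old instance has been removed, so it can be processed one round behind the old one. With $T$ such instances, we remove $k$ bits in fewer than $k+T$ rounds, each using about $(\log N)/T$ bits of memory.

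There are two difficulties. First, an arc may be recorded in many segments, which magnifies the rounding error. We bound the magnification by $\binom{k+T}{T}$. For $T=k/16$ this is harmless, provided that we remove at most half of the remaining bits. Second, a round cannot afford to store the name of a node. We deal with this by moving through the graphs reversibly, as in Reingold's connectivity algorithm [19]. Overlapping the phases of a graph algorithm is a familiar idea (see, e.g., [5]); the new elements here are the pipeline of splits and its error bound.

Section 2 gives definitions and two standard tools. Section 3 describes the pipeline, and Section 4 implements it in logarithmic space. Section 5 contains the rounding algorithm and its applications. Section 6 lists open problems.

## 2 Preliminaries

Let $G=(V,E)$ be a directed multigraph with $m$ arcs, listed individually. For $x\in\mathbb Q^E$, let $\partial x(v)$ be the flow out of $v$ minus the flow into $v$. We call $x$ a *flow* if the supply vector $\partial x$ is integral, and a *circulation* if $\partial x=0$. Coordinates may be negative.

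The input consists of $G$, a flow $x$ written over a common denominator, and weights $w\in\mathbb Z^E$, with all numbers in binary. Its length is $N$, so $m\le N$. Logarithms are to base two, and $L=\max(16,\lceil\log N\rceil)$.

A *pass* is a deterministic computation with $O(L)$ work space that reads the input and the output of the preceding pass. The outputs of all our passes have length bounded by one fixed polynomial in $N$. A sequence of $p$ passes can be executed in $O(pL)$ space by recomputing intermediate bits on demand. It can also be executed in $O(pL)$ time on a CREW PRAM with polynomially many processors, by pointer jumping on configurations.

Undirected connectivity [19] can be computed in one pass. So can iterated addition, multiplication, and division of integers [15].

**Lemma 2.1** For $K=O(L)$, one pass computes a flow $x'$ whose coordinates are multiples of $2^{-K}$, such that $\partial x'=\partial x$, $w\cdot x'\ge w\cdot x$, and $\|x'-x\|_\infty\le m2^{-K}$.

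*Proof:* Ignoring directions, let $F$ consist of the arcs whose ends are not connected by earlier arcs of the list. This is a spanning forest. For $e\notin F$, let $\chi_e$ be the unit circulation on the fundamental cycle of $e$, with $\chi_e(e)=1$. Both $F$ and the $\chi_e$ are determined by connectivity queries.

Let $\theta_e$ be the change that rounds $x(e)$ to a multiple of $2^{-K}$, upward if $w\cdot\chi_e\ge0$ and downward otherwise. Put $x'=x+\sum_{e\notin F}\theta_e\chi_e$. The three stated relations follow at once. Finally, the net flow across every cut is an integer. Applying this to the fundamental cut of an arc of $F$ shows that its value is also a multiple of $2^{-K}$. ∎

The next lemma breaks symmetry in the manner of Cole and Vishkin [8] and Linial [18].

**Lemma 2.2** Let items with distinct $\ell$-bit names, $\ell\ge2$, be arranged in a path or a cycle, and let $R$ be a positive integer. Some items can be marked so that:

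- any two marked items are at distance greater than $R$;
- every item is within distance $R(2R\ell)^4$ of a marked item;
- whether an item is marked can be decided in $O(\log(R\ell))$ space from the names within distance $R$ of it.

*Proof:* Regard names as integers. For an item $a$, let $h(a)$ be the least prime that divides none of the differences $a-b$, where $b\ne a$ is within distance $R$ of $a$. The product of these differences has fewer than $2R\ell$ prime factors, so $h(a)\le(2R\ell)^2$.

Give $a$ the color $(h(a),\,a\bmod h(a))$. There are at most $(2R\ell)^4$ colors, and distinct items within distance $R$ have different colors. Mark $a$ if its color is lexicographically least within distance $R$. This gives the first and third properties. From an unmarked item we can reach a smaller color by moving a distance of at most $R$, which gives the second. ∎

## 3 The Pipeline

Fix positive integers $k$ and $T$, and let $X\in\mathbb Z^E$ satisfy $\partial X\equiv0\pmod{2^k}$. In this section we construct integral circulations $y_0,\dots,y_{k-1}$ with small coordinates such that

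$$X\equiv\sum_{i=0}^{k-1}2^iy_i\pmod{2^k}.\tag{1}$$

We use Lemma 2.2 with

$$R=8k\cdot2^{\lceil(L+2)/T\rceil}.$$

The algorithm maintains a directed multigraph $H$ whose nodes and arcs have distinct names, specified in Section 4. Each arc $a$ has a *value* $\varphi(a)\in\mathbb Z/2^k\mathbb Z$ and a *generation* $s\ge0$. Some arcs are called *stubs*, and some nodes are called *junctions*.

For the analysis, each node also has a *location* in $V$, and each arc has a *trace* $\pi(a)\in\mathbb Z^E$. The trace of an oriented path or cycle is the sum of the traces of its forward arcs minus the sum of the traces of its backward arcs. To *subtract* $c$ along a path or cycle is to decrease the values of its forward arcs by $c$ and increase the values of its backward arcs by $c$.

To form the initial graph, replace each node $v$ of $G$ by a directed path with one node for each arc end at $v$. These nodes have location $v$. An original arc $e$ has value $X(e)$, and its trace is the unit vector of $e$. The arcs of the new paths have trace zero. The value of the $j$th arc of such a path is the net inflow to its first $j$ nodes along original arcs.

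The initial graph has at most $3m$ arcs, all of generation 0, and it has no stubs or junctions. Initially every $y_i$ is zero.

The following conditions will hold at the start of round $t$. They hold for $t=0$ by construction.

1. $H$ has no loops and has maximum degree at most three. The values are conserved modulo $2^k$ at every node.
2. Every arc has a generation $s\le t$, and its value is divisible by $2^{\min(t-s,k)}$.
3. All arcs at a node have the same generation, unless the node is a junction. A junction has three arcs. One is a stub of some generation $s$, with $1\le t-s\le k-1$ and value $2^{t-s}$. The other two have generation $s+1$ and value $2^{t-s-1}$. Every stub has exactly one end at a junction, and no two stubs share a node.
4. If the tail and head of $a$ have locations $u$ and $v$, then $\partial\pi(a)=\mathbf 1_u-\mathbf 1_v$. Each $y_i$ is an integral circulation, and
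$$X\equiv\sum_a\varphi(a)\pi(a)+\sum_i2^iy_i\pmod{2^k}.$$

In round $t$, generation $s$ works on bit $i=t-s$, provided that $0\le i<k$. An arc of this generation is *odd* if its value is an odd multiple of $2^i$.

Consider a node that is not a junction. By Conditions 1–3, it meets either zero or two odd arcs. At a junction all three arcs are odd, and the stub is the only arc of its generation. Hence, ignoring directions, the odd arcs of one generation form node-disjoint cycles and paths. We call these *strands*. A strand that is a path begins and ends with a stub and has at least one other arc. Every stub occurs at the end of such a path.

Figure 1 describes one round. Different strands modify different arcs, so they can be treated simultaneously. The procedure *Pipeline* executes rounds $0,1,\dots,k+T-2$.

---

For every strand $Q$, of generation $s$ and with $i=t-s$:

1. Apply Lemma 2.2 to the arcs of $Q$ other than its stubs.
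2. If $Q$ is a cycle with exactly one marked arc, *retire* it: orient $Q$ along that arc, subtract $2^i$ along $Q$, and add $\pi(Q)$ to $y_i$. Skip the remaining steps.
3. *Cut* each marked arc $a$, as follows. Create nodes $u_a$ and $v_a$ with the location of the head of $a$. Make $a$ end at $u_a$. Add an arc $a'$ from $u_a$ to the old head, with the value and generation of $a$ and with trace zero. The nodes $u_a$ divide $Q$ into *segments*.
4. Orient each segment. If it contains a stub, use the direction of the stub. Otherwise direct it from $u_a$ to $u_b$, where $a$ has the smaller name.
5. For each segment $P$, subtract $2^i$ along $P$. Add a *shortcut* arc of generation $s+1$, value $2^i$, and trace $\pi(P)$. It goes from the first node of $P$ to the last, except that an end $u_a$ is replaced by $v_a$.
6. Delete the old stubs of $Q$.
7. If $i<k-1$, consider each cut arc $a$. If both segments at $u_a$ enter it, add a stub from $v_a$ to $u_a$. If both leave it, add a stub from $u_a$ to $v_a$. Such a stub has generation $s$, value $2^{i+1}$, and trace zero. The nodes $v_a$ that receive stubs are the junctions of the next round.

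**Figure 1:** Round $t$ of *Pipeline*.

---

**Lemma 3.1** Each round preserves Conditions 1–4.

*Proof:* Every strand has a marked arc, and a cycle that is cut has at least two. Thus every segment has distinct ends and contains at most one stub. In particular, no shortcut is a loop. The new nodes have degree at most three. An old junction loses its stub and gains one shortcut, and the other old nodes keep their degrees.

Subtraction preserves conservation on a retired cycle and at the inner nodes of a segment. By Step 4, subtraction makes an old stub's value zero, and the shortcut carries its former flow into or out of the junction.

Now consider a cut arc $a$. If one segment enters $u_a$ and the other leaves it, then $u_a$ and $v_a$ are both balanced after Step 5. If both enter, then $u_a$ has lost $2^{i+1}$ units of inflow and $v_a$ has gained them. The new stub returns these units, and for $i=k-1$ the amount is zero modulo $2^k$. The remaining case is symmetric. This proves Condition 1.

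Every odd arc of generation $s$ changes by $\pm2^i$ and so becomes divisible by $2^{i+1}$. The same holds for both halves of a cut arc. New stubs of generation $s$ have value $2^{i+1}$. New shortcuts of generation $s+1$ have value $2^i=2^{(t+1)-(s+1)}$. This proves Condition 2.

After the round, all arcs at $u_a$ have generation $s$. All arcs at an old junction whose stub had generation $s$ now have generation $s+1$. The node $v_a$ has two shortcuts and possibly a stub to $u_a$, with the required values. All old stubs have been deleted. This proves Condition 3.

The formula for $\partial\pi$ telescopes along a path. It therefore holds for shortcuts, and the trace of a retired cycle is a circulation. Subtracting along a segment or cycle $P$ removes $2^i\pi(P)$ from $\sum_a\varphi(a)\pi(a)$. The shortcut, or the change in $y_i$, restores this term. All other arcs that are added or deleted have trace zero. This proves Condition 4. ∎

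**Lemma 3.2** No arc of generation $T$ is ever created.

*Proof:* Let $A_0\le3m$ be the number of initial arcs. For $s\ge1$, let $A_s$ be the total number of shortcuts of generation $s$.

Fix $s$. Let $c_i$ be the number of cuts made while generation $s$ works on bit $i$, and put $c_{-1}=0$ and $C=\sum_ic_i$. A cut adds at most two arcs to generation $s$, so this generation never has more than $M=A_s+2C$ arcs.

A cycle with $j\ge2$ marks has at least $jR$ arcs. A path with $j$ marks has at least $(j-1)R$ arcs. Each path uses two stubs created in the preceding round, so there are at most $c_{i-1}/2$ paths at bit $i$. Consequently

$$c_i\le M/R+c_{i-1}/2.$$

Summing over $i$ gives $C\le2kM/R$. Since $R\ge8k$, we have $2C\le M/2$, and hence $M\le2A_s$.

A strand with $j\ge1$ cuts yields at most $j+1\le2j$ shortcuts. Therefore

$$A_{s+1}\le2C\le\frac{8k}{R}A_s.$$

By the choice of $R$, we get $A_T\le3m\cdot2^{-(L+2)}<1$. ∎

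**Lemma 3.3** The circulations computed by *Pipeline* satisfy (1), and for every $e\in E$,

$$\sum_{i=0}^{k-1}|y_i(e)|\le\binom{k+T}{T}-1.$$

*Proof:* At the end, the conditions hold with $t=k+T-1$, and all generations are at most $T-1$. Condition 2 shows that all values are zero, so Condition 4 gives (1).

Fix $e$. For $0\le i<k$, let $\lambda(i,s)$ be the sum of $|\pi(a)(e)|$ over the arcs $a$ of generation $s$ at the start of round $i+s$. Put $\lambda(-1,s)=0$ for $s\ge1$, since generation $s$ is empty at the start of round $s-1$.

Traces of existing arcs never change, and the only new arcs with nonzero trace are shortcuts. Hence $\lambda(i,0)=1$. For $s\ge1$, the shortcuts added to generation $s$ in round $i+s-1$ come from arc-disjoint segments of generation $s-1$. The triangle inequality gives

$$\lambda(i,s)\le\lambda(i-1,s)+\lambda(i,s-1).$$

By induction, $\lambda(i,s)\le\binom{i+s}{s}$.

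The cycles that generation $s$ retires at bit $i$ are arc-disjoint, so they contribute at most $\lambda(i,s)$ to $|y_i(e)|$. Thus

$$\sum_i|y_i(e)|\le\sum_{s=0}^{T-1}\sum_{i=0}^{k-1}\binom{i+s}{s}=\sum_{s=0}^{T-1}\binom{k+s}{s+1}=\binom{k+T}{T}-1.\qquad∎$$

## 4 Implementing the Pipeline in One Pass

Let $k_0$ be the least power of two that is at least $\max(16,L/\log L)$. From now on we assume that

$$k\le k_0\qquad\text{and}\qquad T=\lceil k/16\rceil.$$

Let $H_t$ be the graph at the start of round $t$, and call its nodes and arcs *objects*. We never store $H_t$. Instead, we keep the name of one object in a single register, which all levels of a recursion share.

Objects of $H_0$ have names of a common length $O(L)$. Each object of $H_{t+1}$ has a *parent* in $H_t$:

- An object that survives the round is its own parent.
- The parent of $u_a$, of $v_a$, of $a'$, and of a new stub at $u_a$ is $a$.
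- The parent of a shortcut is the cut arc $a$ such that its segment starts at $u_a$. If the segment starts at a junction, we use the arc $a$ such that it ends at $u_a$.

An arc is the parent of at most two shortcuts, one on each side of its cut, so an object has at most seven children. We name a child by appending three bits to the name of its parent. There are $O(L)$ rounds, so all names have $O(L)$ bits. By Lemma 2.2, there is a number $W=(RL)^{O(1)}$, with $W\ge RL$, that bounds the length of every segment and every retired cycle.

An arc has two *ports*, leading to its tail and its head. A node has one port for each incident arc, ordered by name. The *description* of an object consists of its name, its type, its number of ports, and, for an arc, its value and generation. The type tells whether it is a junction, another node, a stub, or another arc. A description has $O(L)$ bits.

When the register names an object of $H_t$, we use two operations:

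- $\mathit{Read}_t(j)$ returns bit $j$ of its description and leaves the register unchanged.
- $\mathit{Move}_t(p)$ replaces the object by its neighbor at port $p$ and returns the port that leads back.

**Lemma 4.1** The operations $\mathit{Read}_t$ and $\mathit{Move}_t$ can be implemented in $O(L+t\log W)$ space.

*Proof:* For $t=0$, they can be computed from $G$ and $X$ in $O(L)$ space. We implement the operations on $H_{t+1}$ using those on $H_t$ and $O(\log W)$ additional bits.

Remove the last three bits from the register and save them. The register now names an object $o$ of $H_t$. A *leg* is either a move through one port or a walk of at most $W$ arcs along a strand in a specified direction. The *view* of $o$ consists of the objects reachable from it by at most $c$ legs, for a constant $c$ chosen below. A sequence of legs, which we call an *address*, takes $O(\log W)$ bits.

To advance along a strand, we inspect the other arcs at the next node and take the odd arc of the same generation. There is at most one such arc. A walk thus needs only a counter, the generation, and a constant number of ports. We undo it by taking the same number of steps in the opposite direction.

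It follows that, with $O(\log W)$ additional bits, we can go to a given address, read one bit there, and return to $o$. This gives read-only access to a table of size $W^{O(1)}$ that lists the description at every address. We can test whether two addresses lead to the same object by comparing names bit by bit.

The action of round $t$ near $o$ is determined by this table. Whether an arc is marked depends on the names within one leg of it. Its segment, or its retired cycle, lies within one leg. The orientation is determined by the marked arcs and any stub on that segment or cycle, and the new value is obtained by one addition. Moreover, adjacent objects of $H_{t+1}$ have parents within a bounded number of legs of each other, since an incidence either is local to one old arc or joins a shortcut to an end of its segment.

Hence, for a sufficiently large constant $c$, the table determines the children of $o$, their neighbors, and the order of the ports of those neighbors. The computation consists of marking by Lemma 2.2, following strands, comparing names, and adding. It takes space logarithmic in the size of the table, which is $O(\log W)$.

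For *Read*, we compute the required bit and restore the three saved bits. For *Move*, we first compute the address of the target's parent, the target's last three bits, and the return port. We then walk to that address and append the three bits. In both cases only one operation on $H_t$ is active at a time. ∎

**Lemma 4.2** The circulations $y_0,\dots,y_{k-1}$ can be computed in one pass.

*Proof:* We have $k+T\le17T$ and $\log W=O(L/T+\log L)$. Therefore

$$(k+T)\log W=O(L+k\log L)=O(L),$$

and all the operations of Lemma 4.1 take $O(L)$ space.

A *lineage* of $e\in E$ is a sequence $a_0=e,a_1,\dots,a_t$, where $a_j$ is an arc of $H_j$, and $a_{j+1}$ is either the surviving arc $a_j$ or the shortcut of the segment containing $a_j$. Its sign has a factor $-1$ for each step to a shortcut whose segment traverses $a_j$ backward. By induction on $t$, the number $\pi(a)(e)$ is the signed count of lineages that end at $a$.

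Thus $y_i(e)$ is the signed count of lineages whose last arc $a_t$ lies on a cycle retired in round $t$ at bit $i$. Here we include one more factor $-1$ if the cycle traverses $a_t$ backward.

A lineage is specified by a string of fewer than $k+T$ bits. We enumerate these strings and follow each one with the register, using the view of the current arc to perform the next step or reject the string. The string and the running sum take $O(k+T)=O(L)$ bits. ∎

## 5 The Rounding Algorithm

We first turn the circulations into a step that removes $k$ bits from the denominator. We call this step *Reduce*$(x,K,k)$. For $k=1$ it is an ordinary degree split.

**Lemma 5.1** Let $x$ be a flow whose coordinates are multiples of $2^{-K}$, where $K=O(L)$, and let $1\le k\le\min(K,k_0)$. One pass computes a flow $x'$ whose coordinates are multiples of $2^{-(K-k)}$, such that $\partial x'=\partial x$ and $w\cdot x'\ge w\cdot x$. Moreover,

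$$\|x'-x\|_\infty\le\begin{cases}2^{-K}&\text{if }k=1,\\ 2^{3k/8-(K-k)}&\text{if 16 divides }k.\end{cases}$$

*Proof:* Apply Lemma 4.2 to $X=2^Kx$. Put $\alpha_i=2^k-2^i$ if $w\cdot y_i\ge0$, and $\alpha_i=-2^i$ otherwise. Let

$$x'=2^{-K}\Bigl(X+\sum_i\alpha_iy_i\Bigr).$$

By (1), the vector in parentheses is divisible by $2^k$. Each $\alpha_iy_i$ is a circulation of nonnegative weight. Since $|\alpha_i|\le2^k-1$, Lemma 3.3 gives

$$\|x'-x\|_\infty\le2^{-K}(2^k-1)\left(\binom{k+T}{T}-1\right).$$

For $k=T=1$ this is $2^{-K}$. For $k=16T$, use $\binom{17T}{T}\le(17\mathrm e)^T\le2^{6T}=2^{3k/8}$. ∎

Figure 2 gives the complete algorithm. It uses the pipeline for the low-order bits, where a magnified error is still small. It uses ordinary splits for the last $O(\log q)$ bits.

```
procedure Pipelined-Round(x, w, q);
    set aside the arcs on which x is integral;
    K ← the least multiple of k0 that is at least 2L + 1;
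    make x a multiple of 2^(−K), using Lemma 2.1;
    while K > 16 + 4 log q do begin
        k ← min(k0, K/2);
        x ← Reduce(x, K, k);   K ← K − k;
    end;
    while K > 0 do begin
        x ← Reduce(x, K, 1);   K ← K − 1;
    end;
    return x, together with the arcs set aside;
end.
```

**Figure 2:** Rounding a flow with error less than $1+1/q$.

**Theorem 5.2** Let $x$ be a rational flow with integral supplies, let $w$ be integral, and let $q$ be an integer with $2\le q\le N$. In $O(\log\log N+\log q)$ passes, and hence in deterministic space $O(\log N(\log\log N+\log q))$, one can compute an integral flow $z$ such that

$$\partial z=\partial x,\qquad w\cdot z\ge w\cdot x,\qquad\|z-x\|_\infty<1+1/q.$$

If $x(e)$ is an integer, then $z(e)=x(e)$. If $x(e)$ is at distance at least $1/q$ from the integers, then $z(e)\in\{\lfloor x(e)\rfloor,\lceil x(e)\rceil\}$.

*Proof:* Setting aside integral arcs leaves the supplies integral. No later step changes the supplies or decreases the weight, and the final flow is integral.

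In the first loop, $K$ decreases in steps of $k_0$ as long as $K\ge2k_0$. This takes $O(L/k_0)=O(\log L)$ iterations. If the loop continues, then $K=k_0$, and each further iteration halves $K$. This takes another $O(\log L)$ iterations. A power of two that passes the loop test is at least 32, so every $k$ used in this loop is a multiple of 16. The second loop has $O(\log q)$ iterations. This proves the bound on the number of passes.

It remains to add up the errors. Lemma 2.1 contributes at most $m2^{-(2L+1)}\le1/(2q)$.

Consider an iteration of the first loop, and let $K'=K-k$. Since $k\le K'$, its error is at most $2^{3k/8-K'}\le2^{-K'/2}$. The values of $K'$ in different iterations are distinct multiples of 16, and each exceeds $8+2\log q$. The first loop therefore contributes at most $2\cdot2^{-4}/q=1/(8q)$.

The errors in the second loop are bounded by distinct terms of the series $\frac12+\frac14+\cdots$, so their sum is less than one. The total error is less than $1+1/q$.

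Finally, suppose $x(e)$ is at distance at least $1/q$ from the integers. Then every integer other than its floor and ceiling is at distance at least $1+1/q$ from it. ∎

The following corollaries count passes. In each case the space bound is $O(\log N)$ times the number of passes. The *slack* of a fractional matching $f$ at a node $v$ is $1-\sum_{e\ni v}f(e)$.

**Corollary 5.3** Let $f$ be a fractional matching of a bipartite graph with integral weights $w$. Suppose that every positive coordinate and every positive slack is at least $1/q$, for an integer $2\le q\le N$. Then a matching of weight at least $w\cdot f$ that covers all nodes of slack zero can be found in $O(\log\log N+\log q)$ passes. If $w\cdot f$ differs from the optimum by less than one, this matching has maximum weight.

*Proof:* Find a bipartition [19] and direct the edges from left to right. Add a new node with an arc from each left node and an arc to each right node. These arcs have weight zero and carry the slacks. The result is a flow with supply $1$ at each left node and $-1$ at each right node.

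An arc with a fractional value shares an original node with another arc of positive value. Its value therefore lies in $[1/q,1-1/q]$. Theorem 5.2 gives a zero-one flow, and the original edges of value one form the required matching. The last claim follows from the integrality of the weights. ∎

**Corollary 5.4** In a $d$-regular bipartite multigraph with integral weights, a perfect matching with at least $1/d$ of the total weight can be found in $O(\log\log N+\log d)$ passes. In particular, a perfect matching of a cubic bipartite graph can be found in $O(\log N\log\log N)$ space.

*Proof:* For $d\ge2$, apply Corollary 5.3 with $f\equiv1/d$ and $q=d$. ∎

The next corollary is the $r$-way form of *Degree-Split*. Its proof borrows color classes to reach a power of two, a device from the sequential edge-coloring literature [7, 11].

**Corollary 5.5** For $2\le r\le N$, the edges of any bipartite multigraph can be partitioned into $r$ classes whose degrees at each node differ by at most one, in $O(\log\log N+\log r)$ passes. When $r$ is the maximum degree, this is an optimal edge-coloring.

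*Proof:* Split each node into nodes of degree $r$ and at most one node of smaller degree. Add nodes to equalize the two sides. List the missing edge ends on each side, and join corresponding entries of the two lists by dummy edges. It suffices to partition the resulting $r$-regular graph into perfect matchings.

In a regular bipartite graph of even degree, the vector with all coordinates $1/2$ is a flow, and *Reduce* with $K=k=1$ halves all degrees. Treating all current classes as a disjoint union, we can thus color a graph of degree $2^j$ in $O(j)$ passes.

For general $r$, let $p$ be the power of two with $r/3<p\le2r/3$. Apply Theorem 5.2 with $x\equiv p/r$ and $q=3$. This gives a $p$-regular spanning subgraph in $O(\log\log N)$ passes. Color it with $p$ colors.

The rest of the graph has degree $r-p<2p$. Adding fewer than $p$ of the color classes to it makes its degree $p$ or $2p$. Color this graph afresh, and keep the unused classes. ∎

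Our last application is Tutte's conversion of modular flows to integer flows [21].

**Corollary 5.6** Let $2\le q\le N$, and let $\psi\in\{1,\dots,q-1\}^E$ satisfy $\partial\psi\equiv0\pmod q$. An integral circulation $\psi'\equiv\psi\pmod q$ with $0<|\psi'(e)|<q$ for all $e$ can be found in $O(\log\log N+\log q)$ passes.

*Proof:* Theorem 5.2 rounds $\psi/q$ to a zero-one flow $z$ with the same supplies. Take $\psi'=\psi-qz$. ∎

## 6 Conclusions

We have shown that many degree splits can share one logarithmic-space computation, at the cost of an error that is harmless in the low-order bits. Two questions remain.

The first is whether a perfect matching of a cubic bipartite graph can be found in logarithmic space. Our error bound is exponential in the number of bits removed, so we remove only a constant fraction of the remaining bits in a pass. The small-space form of the algorithm also has a time bound of only $N^{O(\log\log N)}$ for cubic graphs. It would be interesting to achieve polynomial time and nearly logarithmic space together.

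The second is whether the term $\log q$ in Theorem 5.2 can be reduced. The pipeline can make a small coordinate negative, which is why we finish with ordinary splits. A version that preserves nonnegativity, with a comparable number of passes, would give nearly logarithmic space for regular bipartite graphs of every degree.
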